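# A short proof of the error bounds for coarsening by column matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Ubaru and Saad on low rank approximations computed from a coarsened matrix, in which nearly parallel columns have been merged. We observe that the coarse matrix has the same left singular vectors as a small perturbation of the original matrix. The Frobenius and spectral norm bounds then follow together from the triangle inequality, and their factors $6k\epsilon$ and $6\epsilon$ both improve to $4\epsilon$. The original proof tacitly assumes that matched columns have equal norms, and we show that the statement is false if the norms are unrestricted. Our proof covers the original algorithm under a weaker assumption. It also covers every matrix once a scaling factor is corrected.

**Keywords:** SVD, low rank approximation, coarsening, column matching, backward error.

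## 1 Introduction

The dominant singular vectors of a large matrix $A$ are often estimated from a matrix $C$ with fewer columns. One way to build $C$ is to sample and rescale columns at random [3]. Ubaru and Saad [8] proposed to use *coarsening* instead: columns that form a small angle are paired, and each pair is replaced by a multiple of one of its members. Their main theorem states that projecting $A$ onto the top $k$ left singular vectors of $C$ is optimal up to an additive error controlled by the angle.

The only proof of this theorem that we know of is the one in [8], which follows the analysis of random sampling in [3]. A trigonometric calculation first compares the Rayleigh quotients of $AA^T$ and $CC^T$. Two separate arguments, each relying on eigenvalue perturbation theory, then treat the two norms.

Our goal is to replace these steps by one observation. If each discarded column is moved onto the line spanned by its partner, then $A$ changes little, and merging the two columns no longer causes any error. The general tools involved are not new. Moving data points onto weighted representatives is a standard device for coresets [5, 7], and the perturbation inequality that we derive along the way is known [1, 2]. The contribution is to bring column matching into this form, which shortens the proof, removes the dependence on $k$, and identifies the scaling that columns of unequal length require.

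One qualification is needed. The theorem is printed in [8] with no condition on the column norms, but its proof takes matched columns to have equal norms, and without some such condition the theorem fails. We prove it in all the cases covered by the original argument, and in further ones.

Section 2 recalls the one standard fact that we use and discusses related bounds. Section 3 describes the coarsening step. The proof is in section 4, and section 5 gives two examples that show the limits of the result.

## 2 Background

Throughout, $A\in\mathbb{R}^{m\times n}$ has columns $a^{(1)},\ldots,a^{(n)}$, and vectors carry the Euclidean norm. For matrices, $\|\cdot\|$ denotes either the spectral norm $\|\cdot\|_2$ or the Frobenius norm $\|\cdot\|_F$, the same choice being kept within an argument. In both cases $\|QX\|\le\|X\|\le\|X\|_F$ for every orthogonal projector $Q$.

### 2.1 Best low rank approximation

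The top $k$ left singular vectors of a matrix $X$ are orthonormal eigenvectors of $XX^T$ for its $k$ largest eigenvalues, with ties resolved arbitrarily. If they form the columns of $H_k$, then $H_kH_k^TX$ is a truncated SVD of $X$. It is therefore a best rank $k$ approximation in both norms [4, 6]:

$$
\|X-H_kH_k^TX\|\le\|X-Y\|\qquad\text{whenever }\operatorname{rank}(Y)\le k. \tag{1}
$$

This fact, which also underlies [8], is the only result that we quote. We write $A_k$ for the rank $k$ truncated SVD of $A$.

### 2.2 Perturbation bounds

When $A$ and $C$ have different numbers of columns, it is customary to compare $AA^T$ with $CC^T$. Drineas, Kannan and Mahoney [3, Theorems 2 and 3] bound the approximation error through the Frobenius and spectral norms of $AA^T-CC^T$. Drineas and Ipsen [2, Theorem 2.7] give versions for other norms, including the nuclear norm. Quoting such results can shorten the text of the proof in [8], but it moves part of the work into the citation and still leaves $AA^T-CC^T$ to be estimated.

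Matrices of the same size are easier to compare. Using the singular vectors of $A+E$ in place of those of $A$ increases the error by at most $2\|E\|$. This is proved for the spectral norm in [2, Corollary 2.4], where extensions to other Schatten norms are also mentioned, and bounds of the same kind appear in the earlier work of Achlioptas and McSherry [1]. We include the one-line derivation in (8) below.

## 3 Coarsening

### 3.1 Column matching

Fix a tolerance $\epsilon>0$. One level of coarsening selects a set $M$ of disjoint pairs $(i,j)$ of nonzero columns whose angles satisfy $|\tan\theta_{ij}|\le\epsilon$. For each pair, column $j$ is discarded and column $i$ is replaced by

$$
\sqrt{1+t_{ij}^2}\;a^{(i)},
$$

where $t_{ij}$ is a real weight. Unmatched columns are kept as they are. The result is the coarse matrix $C\in\mathbb{R}^{m\times c}$.

Algorithm 2 of [8] finds the pairs greedily, retains the column with more nonzeros, and takes $t_{ij}=\cos\theta_{ij}$. Our analysis does not depend on how the pairs are found or on which member is retained. Let $H_k$ hold the top $k\le c$ left singular vectors of $C$. For $0<\epsilon<1$, the bounds asserted in [8, Theorem 1] are

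$$
\|A-H_kH_k^TA\|_F^2\le\|A-A_k\|_F^2+6k\epsilon\|A\|_F^2, \tag{2}
$$

$$
\|A-H_kH_k^TA\|_2^2\le\|A-A_k\|_2^2+6\epsilon\|A\|_F^2. \tag{3}
$$

They rest on [8, Lemma 1], whose proof writes $a^{(j)}=\cos\theta_{ij}\,a^{(i)}+\sin\theta_{ij}\,w$ with $w\perp a^{(i)}$ and $\|w\|=\|a^{(i)}\|$. This is possible only if $\|a^{(j)}\|=\|a^{(i)}\|$, which is the tacit assumption mentioned in the introduction.

### 3.2 Choice of the weights

The orthogonal projection of $a^{(j)}$ onto the line spanned by $a^{(i)}$ is $\tau_{ij}a^{(i)}$, where

$$
\tau_{ij}=\frac{\langle a^{(i)},a^{(j)}\rangle}{\|a^{(i)}\|^2}=\frac{\|a^{(j)}\|}{\|a^{(i)}\|}\cos\theta_{ij}.
$$

All that we need from a coarsening step is

$$
|\sin\theta_{ij}|\le\epsilon\quad\text{and}\quad|t_{ij}-\tau_{ij}|\le\epsilon\qquad\text{for all }(i,j)\in M. \tag{4}
$$

The first inequality follows from the angle test. The second holds in each of the following cases.

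* **Original weights, $t_{ij}=\cos\theta_{ij}$.** If matched columns have equal norms, then $t_{ij}=\tau_{ij}$. More generally, it suffices that $\|a^{(j)}\|/\|a^{(i)}\|\in[1-\epsilon,1+\epsilon]$.
* **Projection weights, $t_{ij}=\tau_{ij}$.** No assumption on $A$ is needed. These weights use only quantities already computed for the angle test.

## 4 Analysis

We first show that $C$ represents exactly a matrix close to $A$.

**Lemma 1.** *Let $C$ be obtained from $A\in\mathbb{R}^{m\times n}$ by one level of coarsening satisfying (4). Then there is a matrix $B\in\mathbb{R}^{m\times n}$ with*

$$
BB^T=CC^T\qquad\text{and}\qquad\|A-B\|_F\le\epsilon\|A\|_F. \tag{5}
$$

**Proof.** Form $B$ from $A$ by replacing $a^{(j)}$ with $t_{ij}a^{(i)}$ for each $(i,j)\in M$. Each pair contributes $(1+t_{ij}^2)\,a^{(i)}(a^{(i)})^T$ to both $BB^T$ and $CC^T$, and the unmatched columns of $B$ and $C$ agree. Hence $BB^T=CC^T$. By the Pythagorean theorem and (4),

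$$
\|a^{(j)}-t_{ij}a^{(i)}\|^2=\sin^2\theta_{ij}\,\|a^{(j)}\|^2+(\tau_{ij}-t_{ij})^2\|a^{(i)}\|^2\le\epsilon^2\left(\|a^{(j)}\|^2+\|a^{(i)}\|^2\right).
$$

The pairs are disjoint, so summing over them gives $\|A-B\|_F^2\le\epsilon^2\|A\|_F^2$. $\square$

Both error bounds now come from a single argument.

**Theorem 1.** *Let $C\in\mathbb{R}^{m\times c}$ be obtained from $A\in\mathbb{R}^{m\times n}$ by one level of coarsening satisfying (4). Let the columns of $H_k$ be the top $k$ left singular vectors of $C$, where $1\le k\le\min\{m,c\}$. Then, in both the Frobenius and the spectral norm,*

$$
\|A-H_kH_k^TA\|\le\|A-A_k\|+2\epsilon\|A\|_F, \tag{6}
$$

$$
\|A-H_kH_k^TA\|^2\le\|A-A_k\|^2+4\epsilon\|A\|_F^2. \tag{7}
$$

*In particular, (2) and (3) hold.*

**Proof.** Take $B$ from Lemma 1 and let $Q=I-H_kH_k^T$. Since $BB^T=CC^T$, the columns of $H_k$ are also top $k$ left singular vectors of $B$. Thus $\|QB\|\le\|B-A_k\|$ by (1), and

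$$
\|QA\|\le\|QB\|+\|A-B\|\le\|B-A_k\|+\|A-B\|\le\|A-A_k\|+2\|A-B\|. \tag{8}
$$

By (5), this gives $\|QA\|-\|A-A_k\|\le2\epsilon\|A\|_F$, which is (6). Multiplying by $\|QA\|+\|A-A_k\|$, which is at most $2\|A\|_F$, gives (7). $\square$

This completes the proof of the main result. The remarks that follow compare it with [8] and record two by-products.

The bound (2) carries no information once $k\ge1/(6\epsilon)$, whereas the additive term in (7) does not grow with $k$. The bound (6) says more when $A$ is close to rank $k$. For instance, if $A=A_k$, then the squared error is at most $4\epsilon^2\|A\|_F^2$.

The Rayleigh quotient estimate of [8, Lemma 1] was not used, but it also follows from (5). For a unit vector $x$, the number $\|C^Tx\|=\|B^Tx\|$ is within $\epsilon\|A\|_F$ of $\|A^Tx\|\le\|A\|_F$. Their squares therefore differ by at most $(2\epsilon+\epsilon^2)\|A\|_F^2$, which is at most $3\epsilon\|A\|_F^2$ when $\epsilon<1$.

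**Original weights on arbitrary matrices.** The proof never uses $\epsilon<1$. Theorem 1 therefore applies to the unmodified algorithm of [8] on any matrix, with $\epsilon$ replaced by $\max\{\epsilon,\mu\}$. Here $\mu$ is the largest value of $\big|\,\|a^{(j)}\|/\|a^{(i)}\|-1\big|$ over the matched pairs.

**Several levels.** Suppose that $C$ results from $s$ levels of coarsening with projection weights and tolerances $\epsilon_1,\ldots,\epsilon_s$. Then (6) and (7) hold with $\epsilon=\epsilon_1+\cdots+\epsilon_s$. Indeed, projecting a column cannot lengthen it, so no level increases the Frobenius norm. Moreover, for a fixed orthogonal projector $Q$, the number $\|QX\|$ depends only on $XX^T$. Applying (5) at each level thus shows that $\|QA\|$ and $\|QC\|$ differ by at most $\delta=\epsilon\|A\|_F$, for every such $Q$. Now let $Q$ and $Q_*$ project onto the orthogonal complements of the top $k$ left singular vectors of $C$ and $A$, respectively. By (1),

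$$
\|QA\|\le\|QC\|+\delta\le\|Q_*C\|+\delta\le\|Q_*A\|+2\delta=\|A-A_k\|+2\delta.
$$

This is (6), and (7) follows as before.

## 5 Examples

Both examples use the algorithm of [8] with its original weights, and $k=1$. In each, columns 1 and 2 are matched whatever the visiting order, column 1 is retained because it has more nonzeros, and column 3 stays unmatched.

### 5.1 Unequal column norms

The first example shows that (2) and (3) can fail when the column norms are unrestricted. For $0<\epsilon\le1/15$, let

$$
A=\begin{bmatrix}1&3&0\\ \epsilon&0&0\\ 0&0&2\end{bmatrix}.
$$

Here $\tan\theta_{12}=\epsilon$. The two columns of $C$ are orthogonal, with squared norms $2+\epsilon^2$ and $4$, so $H_1=\pm e_3$. The residual $A-H_1H_1^TA$ contains the first row of $A$, so its squared norm is at least $10$. On the other hand, keeping only the first row of $A$ gives a rank one approximation with squared error at most $4+\epsilon^2$. In both norms, therefore,

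$$
\|A-H_1H_1^TA\|^2-\|A-A_1\|^2\ge6-\epsilon^2>6\epsilon(14+\epsilon^2)=6\epsilon\|A\|_F^2.
$$

Letting $\epsilon\to0$ shows that no larger constant would repair the bounds.

### 5.2 Dependence on the tolerance

The second example shows that (7) has the right order in $\epsilon$, even when matched columns have equal norms. Let $\theta=\arctan\epsilon$ with $0<\epsilon<1$, and put $\alpha=\cos\theta$ and $\beta=\sin\theta$. With $u=(\alpha,\beta)^T$ and $v=(-\beta,\alpha)^T$, take

$$
A=\big[\,u,\ e_1,\ \sqrt2\,v\,\big].
$$

Then $CC^T=(1+\alpha^2)uu^T+2vv^T$, so $H_1=\pm v$. Since $e_1=\alpha u-\beta v$, the matrix of $AA^T$ in the orthonormal basis $(u,v)$ is

$$
\begin{bmatrix}2-\beta^2&-\alpha\beta\\-\alpha\beta&2+\beta^2\end{bmatrix},
$$

with eigenvalues $2\pm\beta$. In both norms the squared error is $2-\beta^2$, while the optimal value is $2-\beta$. As $\|A\|_F^2=4$, the excess is $\tfrac14(\beta-\beta^2)\|A\|_F^2$, which is asymptotic to $\tfrac14\epsilon\|A\|_F^2$ as $\epsilon\to0$.

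## 6 Conclusion

A step of column matching amounts to a relative perturbation of size at most $\epsilon$, followed by an exact merger of parallel columns. From this point of view, the bounds of Ubaru and Saad need only the Pythagorean theorem, the triangle inequality and the optimality of the truncated SVD. The additive error obtained is independent of the rank, and with projection weights it holds for every matrix.

## References

[1] D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 54(2), 2007.

[2] P. Drineas and I. C. F. Ipsen. Low-rank matrix approximations do not need a singular value gap. *SIAM J. Matrix Anal. Appl.*, 40(1):299–319, 2019. Numbering refers to arXiv:1801.00670.

[3] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix. *SIAM J. Comput.*, 36(1):158–183, 2006.

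[4] C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1:211–218, 1936.

[5] S. Har-Peled and S. Mazumdar. On coresets for $k$-means and $k$-median clustering. In *Proc. 36th ACM Symposium on Theory of Computing*, pages 291–300, 2004.

[6] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*, 11:50–59, 1960.

[7] M. Schmidt and J. Wargalla. Coresets for constrained $k$-median and $k$-means clustering in low dimensional Euclidean space. arXiv:2106.07319, 2021.

[8] S. Ubaru and Y. Saad. Sampling and multilevel coarsening algorithms for fast matrix approximations. *Numer. Linear Algebra Appl.*, 26(3):e2234, 2019. All statements about this paper refer to arXiv:1711.00439.
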